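\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\kk}[1]{|#1\rangle\!\rangle}
\newcommand{\bb}[1]{\langle\!\langle #1|}
\newcommand{\om}{\bar\omega}

\title{Distributed Simulation of Quantum States:\\ Messages One Qubit Short Require Exponentially Many Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $m$ nodes holds one copy of an unknown mixed state $\rho$ of dimension $d=2^n$ and may send $n_q<n$ qubits to a referee. We ask how many nodes the referee needs in order to output a single copy of $\rho$ within trace distance $\eps$. The classical version of this task underlies the simulate-and-infer method of Acharya, Canonne and Tyagi, and takes $O(1)$ nodes in expectation when messages are one bit short. We show that messages one qubit short make it take $\Theta(4^n/\eps)$ nodes, even with unlimited classical communication and arbitrary interaction. For small constant error, this is the cost of full tomography.

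For general $q=2^{n_q}\le d/2$, the complexity of simultaneous protocols is $d^3/(q\eps^2)$ up to a factor $O(1+\log(d/\eps)/q)$. For sequentially interactive protocols it is $d^3/(q\eps)$ up to a factor $O(\log(d/\eps))$. The results assume no prior entanglement, large $d$, and $2^{-c_0d}\le\eps\le\eps_0$ for absolute constants $c_0,\eps_0>0$.
\end{abstract}

\section{Introduction}
We study whether a quantum state can be delivered in pieces when each piece comes from a different copy. The setting is the model of distributed quantum inference of Doosti, Sweke and Wadhwa~\cite{DSW26}, in which nodes holding one copy each are connected to a referee by narrow links.

\begin{definition}[Distributed Simulation]
Each of $m$ nodes receives one copy of a state $\rho$ on $\C^d$, where $d=2^n$. At the end of a protocol the referee outputs a $d$-dimensional register. Let $F(\rho)$ be the state of this register, averaged over all randomness and measurement outcomes. The protocol is an \emph{$\eps$-simulation} if $\|F(\rho)-\rho\|_1\le\eps$ for every $\rho$.
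\end{definition}

The referee is not asked to know anything about $\rho$. If a node can send $n$ qubits, then one node suffices.

For probability distributions, this task was solved by Acharya, Canonne and Tyagi.

\begin{theorem}[\cite{ACT20}]\label{thm:act}
If each node holds an independent sample of an unknown distribution on $[d]$ and sends $\ell$ bits, $1\le\ell\le\log d$, then the referee can output an exact sample using $O(d/2^\ell)$ nodes in expectation.
\end{theorem}

Thus every centralized algorithm can be run over narrow classical links with overhead $O(d/2^\ell)$. This \emph{simulate-and-infer} method gives optimal protocols for distribution learning and for private-coin identity testing.

The quantum theory has so far concentrated on state certification. Chen~\cite{Che26}, extending~\cite{DSW26}, showed that with public coins and messages of $n_c$ bits and $n_q$ qubits, where $1\le n_c+n_q\le n$, certification takes $\Theta(d^2/(2^{n_q+n_c/2}\eps^2))$ nodes. The joint paper~\cite{CDSW26} also determines the private-coin complexity up to a factor $\sqrt{\log d}$. In these bounds each missing qubit costs a constant factor, just as each missing bit does classically. This suggests that a general reduction could be behind them.

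\begin{framed}\itshape
\noindent Is there a quantum analogue of distributed simulation? In particular, can a few nodes, each sending all but one of its qubits, provide the referee with one copy of the state?
\end{framed}

We answer this in the negative, in three increasingly permissive models.

\begin{definition}[Communication Models]
Let $q=2^{n_q}$. In all three models, classical communication and public coins are free, the referee is unrestricted, and there is no prior entanglement.
\begin{enumerate}
\item \emph{Simultaneous.} Each node sends the referee one message containing at most $n_q$ qubits. This is the public-coin model of~\cite{DSW26,Che26} with $n_c$ unbounded.
\item \emph{Sequential.} The nodes send such messages in turn. Before each turn, the referee may apply any instrument to what it holds and broadcast the outcome. A node's action may depend on the entire classical history.
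\item \emph{Interactive.} Any two parties may exchange bits and qubits, over any finite number of rounds. In total, at most $n_q$ qubits enter or leave each node.
\end{enumerate}
\end{definition}

\subsection{Our Results}
Throughout, $0\le n_q\le n-1$, so $1\le q\le d/2$. We call $(d,\eps)$ \emph{admissible} if
\[
d\ge d_0\qquad\text{and}\qquad 2^{-c_0d}\le\eps\le\eps_0,
\]
where $c_0=10^{-4}$, $d_0$ is a large absolute constant, and $\eps_0>0$ is a small one. Our first result is that no amount of interaction makes up for the last qubit.

\begin{theorem}[Interactive Lower Bound]\label{thm:int}
For admissible $(d,\eps)$, every interactive $\eps$-simulation with $n_q\le n-1$ uses $\Omega(d^2/\eps)$ nodes.
\end{theorem}

In the other two models we also obtain the dependence on the message length.

\begin{theorem}[Sequential Lower Bound]\label{thm:seq}
For admissible $(d,\eps)$, every sequential $\eps$-simulation with $q\le d/2$ uses $\Omega\big(\frac{d^3}{q\eps\log(d/\eps)}\big)$ nodes.
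\end{theorem}

\begin{theorem}[Simultaneous Lower Bound]\label{thm:sim}
For admissible $(d,\eps)$, every simultaneous $\eps$-simulation with $q\le d/2$ uses $\Omega\big(\frac{d^3}{(q+\log(d/\eps))\eps^2}\big)$ nodes.
\end{theorem}

We complement these with protocols in which the referee measures all the messages and then prepares its output from a classical description.

\begin{theorem}[Upper Bounds]\label{thm:ub}
For admissible $(d,\eps)$ and $q\le d/2$, the following protocols exist, with $n_q$ qubits and at most $n-n_q+1$ bits sent per node.
\begin{enumerate}
\item A simultaneous $\eps$-simulation with $O(d^3/(q\eps^2))$ nodes and no public coins. Its referee obtains a description of a state $\hat\rho$ with $\E\|\hat\rho-\rho\|_1\le\eps$.
\item A sequential $\eps$-simulation with $O(d^3/(q\eps))$ nodes and $O(\log(d/\eps))$ broadcasts.
\end{enumerate}
\end{theorem}

\begin{table}[H]
\centering
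\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $n_q=n$ & $n_q=n-1$ & Lower bound, $q\le d/2$ & Upper bound\\ \hline
Simultaneous & $1$ & $\Theta(d^2/\eps^2)$ & $\Omega\big(\frac{d^3}{(q+\log(d/\eps))\eps^2}\big)$ & $O\big(\frac{d^3}{q\eps^2}\big)$\\ \hline
Sequential & $1$ & $\Theta(d^2/\eps)$ & $\Omega\big(\frac{d^3}{q\eps\log(d/\eps)}\big)$ & $O\big(\frac{d^3}{q\eps}\big)$\\ \hline
Interactive & $1$ & $\Theta(d^2/\eps)$ & $\Omega\big(\frac{d^2}{\eps}\big)$ & $O\big(\frac{d^3}{q\eps}\big)$\\ \hline
\end{tabular}
\caption{Number of nodes for $\eps$-simulation, for admissible $(d,\eps)$.}
\end{table}

In the simultaneous model with $\log(d/\eps)\le q\le d/2$, the cheapest way to relay one copy is therefore, up to a constant factor, to learn the whole state. Simulate-and-infer fails accordingly. With $n_q=n-1$ and small constant error, certification takes $\Theta(d)$ nodes, whereas the first simulated copy already takes $\Theta(d^2)$. By Markov's inequality, the $\Omega(d^2)$ bound also applies to the expected number of nodes of an exact protocol, as in Theorem~\ref{thm:act}.

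The lower bound also has a consequence that does not mention communication.

\begin{corollary}\label{cor:dep}
For admissible $(d,\eps)$, a channel that maps $(\frac13\rho+\frac23\cdot\frac Id)^{\otimes m}$ to within trace distance $\eps$ of $\rho$, for every state $\rho$, has $m=\Omega(d^2/\eps^2)$.
\end{corollary}

Two features of the problem are essential. The first is that $\rho$ may be mixed. For pure states, the noise in Corollary~\ref{cor:dep} can be removed with $O(1/\eps)$ copies in any dimension~\cite{CFL25}, and the reduction proving the corollary then gives a simulation with $O(1/\eps)$ nodes at $n_q=n-1$. The second is the absence of prior entanglement. If two nodes share one Bell pair, the first can teleport a qubit to the second, send the correction bits to the referee, and send its other $n-1$ qubits directly. So a single Bell pair takes the complexity from $\Omega(4^n)$ to $2$.

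\subsection{Our Techniques}
\subsubsection{Lower Bound Techniques}
Lower bounds for inference show that the referee knows too little about $\rho$. Such an argument cannot suffice here, because a referee who is handed a whole copy also knows almost nothing. We track entanglement instead.

Purify the $i$-th copy by a reference system $R_i$. If $F(\rho)\approx\rho$, then Gaussian integration by parts shows that the divergence of $F$ is, on average, close to that of the identity map. This divergence is the expectation of an observable. Up to centering, the observable is $\Theta=\sum_i\Phi_i$, where $\Phi_i$ tests whether the output is maximally entangled with $R_i$. A simulation must make its expectation close to $1$.

A single message of $n-1$ qubits contributes at most about $1/2$. The difficulty is to show that the contributions of different nodes do not add up, as their classical counterparts do. We first prove a moment bound showing that, when $m\ll d^2/\eps$, the final state has negligible weight on eigenvalues of $\Theta$ above $1.1$. An expectation close to $1$ would then force $\Theta$ to have small variance. On the other hand, the transcript confines each $R_i$ to half of its space, and we show that this forces a large variance.

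For sequential protocols we replace the moment bound by a chain rule for relative entropy. For simultaneous protocols we hide the perturbation in a random subspace of small weight. Nodes that cannot locate this subspace lose a further factor of $\eps$.

\subsubsection{Upper Bound Techniques}
The nodes measure $n-n_q$ qubits in mutually unbiased bases and forward the rest. From these messages the referee builds an unbiased estimator of $\rho$ with small error in both the Hilbert--Schmidt and operator norms. The first bound gives tomography. For the $1/\eps$ rate we use the fact that the error of a simulation is only the \emph{bias} of the prepared state. Adaptive filtering lets the referee make its estimator positive semidefinite while adding very little bias.

\subsection{Related Work}
The closest works are~\cite{ACT20} for the task and~\cite{DSW26,Che26,CDSW26} for the model. Exponential separations due to shared entanglement were already observed in~\cite{DSW26}. We know of no earlier lower bound for distributed simulation of mixed states with quantum messages. Bounds for inference do not supply one: at $n_q=n-1$, both certification and tomography~\cite{HHJ17,OW16} cost only a constant factor more than in the centralized setting. Harrow, Montanaro and Short~\cite{HMS15} study how compressing a single copy distorts distances, which is a different question.

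Several ingredients are borrowed. Turning accuracy into correlation with the individual samples by integration by parts is the idea of the score attack in differential privacy~\cite{CWZ23}. Sums of maximally entangled projectors with a common register are central to port-based teleportation~\cite{IH08}. Our moment bound uses the splitting into creation, annihilation and diagonal parts that is familiar from Voiculescu's inequality~\cite{Voi98}; see~\cite{BKN26} for recent Fock space methods in matrix concentration. Our estimator combines mutually unbiased bases~\cite{WF89} with the reduction from mixed-state to pure-state tomography~\cite{TWZ25,PSTW25}, and the first part of Theorem~\ref{thm:ub} is a direct application of these tools. The adaptive filtering resembles recursive preconditioning~\cite{KLSU19} and adaptive tomography in infidelity~\cite{CHL23}.

\section{Preliminaries}
We write $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|$ for the operator norm. Logarithms written $\log$ are in base $2$, and the relative entropy $D(\cdot\|\cdot)$ uses natural logarithms. For a matrix $M$, let $\kk M=\sum_j M|j\rangle\otimes|j\rangle$. Then
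\begin{equation}\label{eq:vec}
(I\otimes Y^{\top})\kk M=\kk{MY},\qquad \tr_2\kk M\bb N=MN^\dagger .
\end{equation}
Every positive operator $\omega$ on $\C^s\otimes B$ satisfies $\omega\preceq s\,I\otimes\tr_1\omega$. The unit sphere of $\C^k$ has an $\eta$-net of size at most $(1+2/\eta)^{2k}$. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net~\cite{Ver18}.

\subsection{References and Transcripts}
In the lower bounds, the $i$-th copy is the first half of $\kk{\sqrt\rho}$. The second half is a reference $R_i$ on which nobody acts. The marginal of $R=R_1\cdots R_m$ is thus always $(\rho^\top)^{\otimes m}$.

We write each node's operations in Kraus form and record the Kraus indices in the \emph{transcript}, together with the coins and all classical messages. This does not change $F$. In the simultaneous and sequential models, a node then applies an instrument $\{A_c\}_c$ with $A_c\colon\C^d\to\C^q$ and $\sum_cA_c^\dagger A_c=I$. Its outcome and its reference have the joint state
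\begin{equation}\label{eq:tau}
\tau=\sum_c|c\rangle\langle c|\otimes(\sqrt\rho A_c^\dagger A_c\sqrt\rho)^\top,
\end{equation}
in which every block has rank at most $q$. We write classical registers as if they were finite; for continuous coins or broadcasts, sums become integrals.

In the interactive model we also record the referee's Kraus indices. In addition, each node finishes by measuring all of its registers in a basis, and we record the result.

\begin{lemma}\label{lem:rank}
Conditioned on the transcript of an interactive protocol, the state of each $R_i$ has rank at most $q$.
\end{lemma}
\begin{proof}
Given the transcript, the global state is pure. Consider its Schmidt rank across the cut separating node $i$ and $R_i$ from everything else. It is initially $1$, does not increase under local Kraus operators, and at most doubles when a qubit crosses the cut. So it ends at most $q$. After the last measurement, the registers of node $i$ are in a pure state, so this Schmidt rank is the rank of $R_i$.
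\end{proof}

We denote the output register by $O$, the final state of $O$, $R$ and the transcript by $\omega$, and its marginal on $R$ and the transcript by $\nu$.

\section{Lower Bound Approach}
Fix an $\eps$-simulation with $(d,\eps)$ admissible, and put $\delta=10^6\eps$. We take $\eps_0$ small enough that $\delta\le10^{-3}$.

\begin{definition}[Hard Instances]
Let $S\subset\C^d$ be a subspace of dimension $s$, where $d/4\le s<d$, with projector $I_S$. For a Hermitian $\Delta$ supported on $S$ with $\|\Delta\|\le0.01$, let
\[
\rho_\Delta=\frac1Z\left(\frac{I-I_S}{d-s}+\frac\delta s(I_S+\Delta)\right),\qquad Z=1+\delta\Big(1+\frac{\tr\Delta}s\Big)\in[1,1+2\delta].
\]
Let $H=(I_S+\Delta)^{-1/2}$ on $S$, extended by zero. Define
\[
\Phi_i=\frac1s\kk H\bb H\ \text{ on }O\otimes R_i,\qquad \Theta=\sum_{i=1}^m\Phi_i,\qquad \kappa=\frac{\delta}{s^2Z}.
\]
Finally, run the protocol on $\rho=\rho_\Delta$ and let $\om=\delta^{-1}(I_S\otimes I)\,\omega\,(I_S\otimes I)$.
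\end{definition}

From now on the output factor of $\om$, $\Phi_i$ and $\Theta$ is regarded as $S$. Since $H\sqrt\rho=\sqrt{s\kappa}\,I_S$, the identities \eqref{eq:vec} give
\begin{equation}\label{eq:mean}
\tr_{R_i}[(I\otimes\rho^\top)\Phi_i]=\kappa I_S .
\end{equation}
For any projector $P$ of rank at most $q$ on $R_i$,
\begin{equation}\label{eq:norms}
\frac1{1.01}\le\tr\Phi_i\le\frac1{0.99},\qquad \tr(P\Phi_i)\le\frac{q}{0.99s}.
\end{equation}
Moreover, $\tr(I_SF(\rho))$ is within $\eps$ of $\tr(I_S\rho)$. Together with the operator inequality from the preliminaries, this gives
\begin{equation}\label{eq:dom}
0.98\le\tr\om\le1.02,\qquad \om\preceq\frac s\delta\,I_S\otimes\nu .
\end{equation}

We use three lemmas. The first says that a simulation must entangle its output with the references.

\begin{lemma}\label{lem:key}
For each $S$ there is a distribution $\mu_S$ on matrices $\Delta$ as above such that every $\eps$-simulation satisfies
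\[
\E_{\Delta\sim\mu_S}\tr[\om(\Theta-m\kappa)]\ge0.98 .
\]
\end{lemma}

The second controls a long sum of independent positive operators through its short subsums.

\begin{lemma}\label{lem:moment}
Let $\tau_i$ be a state on a space $B_i$, and let $X_i\succeq0$ act on $S\otimes B_i$, for $i\in[m]$. Suppose that $M_i=\tr_{B_i}[(I\otimes\tau_i)X_i]\preceq\kappa I_S$ for all $i$. Let $p\ge1$ be an integer, and suppose that $\|\sum_{i\in J}X_i\|\le L$ whenever $|J|\le p$. Then $T=\sum_i(X_i-M_i)$ satisfies
\[
\tr[(I_S\otimes\tau_1\otimes\dots\otimes\tau_m)\,T^{2p}]\le s\big(L+2\sqrt{m\kappa L}\big)^{2p}.
\]
\end{lemma}

The third bounds the short subsums, and is a form of monogamy of entanglement.

\begin{lemma}\label{lem:overlap}
If $X_i=\kk{N_i}\bb{N_i}$ acts on $S\otimes R_i$, where $\|N_i\|^2\le b$ and $N_i$ has rank at most $k$, then $\|\sum_{i\in J}X_i\|\le b(k+|J|)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
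Let $V_1,\dots,V_{s^2}$ be an orthonormal basis of the Hermitian matrices on $S$. Write $\Delta=\sum_az_aV_a$ and $\partial_a=\partial/\partial z_a$. For a matrix-valued function $G$ of $\Delta$, let $\operatorname{div}G=\sum_a\tr(V_a\partial_aG)$. We have $\partial_a\rho_\Delta=s\kappa(V_a-\tr(V_a)\rho_\Delta)$ and $\sum_a\tr(V_a)V_a=I_S$. Hence
\begin{equation}\label{eq:divrho}
\operatorname{div}\rho_\Delta=s\kappa\big(s^2-\tr(I_S\rho_\Delta)\big)\ge s\delta\,\frac{1-s^{-2}}{1+2\delta}\ge0.995\,s\delta .
\end{equation}
By \eqref{eq:vec},
\[
\partial_a\rho_\Delta=\tr_{R_i}\big[(I\otimes Y_a)\kk{\sqrt\rho}\bb{\sqrt\rho}\big],\qquad Y_a=(HV_aH)^\top-s\kappa\tr(V_a)I .
\]
The protocol is a linear map applied to $\rho^{\otimes m}$ and does not touch $R$. The product rule therefore gives $\tr(V_a\partial_aF(\rho_\Delta))=\sum_i\tr[\omega\,(V_a)_O\otimes(Y_a)_{R_i}]$. Since $\sum_aV_a\otimes V_a^\top=\kk{I_S}\bb{I_S}$, we have $\sum_aV_a\otimes Y_a=\kk H\bb H-s\kappa I_S\otimes I$. Thus
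\begin{equation}\label{eq:divF}
\operatorname{div}F(\rho_\Delta)=s\delta\,\tr[\om(\Theta-m\kappa)].
\end{equation}

It remains to compare the two divergences. Put $\eta=0.01$, and let the $z_a$ be independent centered Gaussians of standard deviation $v=\eta/(8\sqrt s)$. Then $\Delta$ is a GUE matrix, whose norm is $(2+o(1))v\sqrt s$ with high probability. So $\|\Delta\|\le\eta/2$ with probability at least $1/2$. The cutoff
\[
\chi(\Delta)=\min\{1,\ \max\{0,\,2-2\|\Delta\|/\eta\}\}
\]
is $(2/\eta)$-Lipschitz in $z$, vanishes for $\|\Delta\|\ge\eta$, and has $\E\chi\ge1/2$. Let $\mu_S$ have density $\chi/\E\chi$ with respect to the Gaussian law.

The error $e(\Delta)=I_S(F(\rho_\Delta)-\rho_\Delta)I_S$ is smooth, and $\|e\|_2\le\|e\|_1\le\eps$. Gaussian integration by parts gives
\[
\big|\E[\chi\operatorname{div}e]\big|=\Big|v^{-2}\,\E[\chi\tr(\Delta e)]-\E\sum_a(\partial_a\chi)\tr(V_ae)\Big|\le\frac{\eta\eps}{v^2}+\frac{2\eps}\eta\le\frac{66s\eps}\eta .
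\]
Therefore $|\E_{\mu_S}\operatorname{div}e|\le0.0132\,s\delta$. Combining this with \eqref{eq:divrho} and \eqref{eq:divF} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Purify $\tau_i$ to a unit vector $\xi_i$, and put $E_i=|\xi_i\rangle\langle\xi_i|$ and $Q_i=I-E_i$. For $J\subseteq[m]$, let $\mathcal H_J$ be the range of $\prod_{i\in J}Q_i\prod_{i\notin J}E_i$. Let $\mathcal H_{\le k}=\bigoplus_{|J|\le k}\mathcal H_J$. Since $E_iX_iE_i=M_iE_i$, we can write
\[
T=D_1-D_2+C+C^\dagger,\qquad D_1=\sum_iQ_iX_iQ_i,\quad D_2=\sum_iM_iQ_i,\quad C=\sum_iQ_iX_iE_i .
\]
Both $D_1$ and $D_2$ preserve each $\mathcal H_J$. On this subspace, $D_1$ is a compression of $\sum_{i\in J}X_i$, and $D_2=\sum_{i\in J}M_i$ is a partial expectation of the same sum. So both lie between $0$ and $L$ on $\mathcal H_{\le p}$, and their difference has norm at most $L$ there.

For unit vectors $u,w\in\mathcal H_{\le p}$, positivity of the $X_i$ and Cauchy--Schwarz give
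\[
|\langle w|C|u\rangle|\le\sum_i\|X_i^{1/2}Q_iw\|\,\|X_i^{1/2}E_iu\|\le\langle w|D_1|w\rangle^{1/2}\Big(\sum_i\langle u|M_iE_i|u\rangle\Big)^{1/2}\le\sqrt{Lm\kappa}.
\]
Hence the compression of $T$ to $\mathcal H_{\le p}$ has norm at most $\Lambda=L+2\sqrt{m\kappa L}$. The operator $T$ maps $\mathcal H_{\le k}$ into $\mathcal H_{\le k+1}$. It follows that $\|T^p(x\otimes\xi_1\otimes\dots\otimes\xi_m)\|\le\Lambda^p$ for each unit vector $x\in S$. Square this inequality and sum over an orthonormal basis of $S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $W_i$ be the map from $\bigotimes_{j\in J\setminus\{i\}}R_j$ to $S\otimes\bigotimes_{j\in J}R_j$ that inserts the vector $\kk{N_i}$. Then $\sum_{i\in J}X_i=\sum_iW_iW_i^\dagger$ has the same norm as the block matrix $(W_i^\dagger W_j)_{i,j}$. The diagonal blocks have norm $\|N_i\|_2^2\le bk$. For $i\ne j$, the block $W_i^\dagger W_j$ maps $R_i$ to $R_j$ by the matrix $(N_i^\dagger N_j)^\top$ and is the identity elsewhere, so it has norm at most $b$. In each row and column the norms of the blocks sum to at most $b(k+|J|)$, which proves the claim.
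\end{proof}

\section{Interactive Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:int}]
Take any $S$ with $s=d-1$, and suppose that $m\le10^{-4}s^2/\delta$. Then $m\kappa\le10^{-4}$. Fix $\Delta$ and let $a=\tr(\om\Theta)$. We show that $a\le0.7$, which contradicts Lemma~\ref{lem:key}. To do so, we bound $\tr(\om\Theta^2)$ from both sides.

\paragraph{Upper bound.} Apply Lemma~\ref{lem:moment} with $X_i=\Phi_i$, $\tau_i=\rho^\top$ and $p=\lfloor s/100\rfloor$. By \eqref{eq:mean}, $T=\Theta-m\kappa$. Lemma~\ref{lem:overlap}, with $k=s$ and $b=1/(0.99s)$, allows $L=1.021$. Then $L+2\sqrt{m\kappa L}\le1.05$. The marginal of $\nu$ on $R$ is $(\rho^\top)^{\otimes m}$, so \eqref{eq:dom} gives
\[
\tr[\om(\Theta-m\kappa)^{2p}]\le\frac{s^2}\delta\,1.05^{2p}.
\]
For $x\ge1.1$ we have $(x-m\kappa)/1.09\ge x/1.1\ge1$. Hence $x^2\le1.1x+1.21\big(\frac{x-m\kappa}{1.09}\big)^{2p}$ for all $x\ge0$, and
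\begin{equation}\label{eq:second-up}
\tr(\om\Theta^2)\le1.1a+1.21\,\frac{s^2}{\delta}\Big(\frac{1.05}{1.09}\Big)^{2p}\le1.1a+0.01 .
\end{equation}
The last step uses $\delta\ge2^{-c_0d}$ and $d\ge d_0$.

\paragraph{Lower bound.} Fix a transcript. By Lemma~\ref{lem:rank}, the corresponding block of $\om$ is supported on $\Pi=P_1\otimes\dots\otimes P_m$, where $P_i$ is a projector on $R_i$ of rank at most $d/2$. Let $\Pi_i$ be obtained from $\Pi$ by replacing $P_i$ with $I-P_i$. The projectors $\Pi,\Pi_1,\dots,\Pi_m$ are mutually orthogonal. Since $\Phi_j$ commutes with $P_i$ for $j\ne i$, we have $\Pi_i\Theta\Pi=(I-P_i)\Phi_i\Pi$. Consequently
\[
\Pi\Theta^2\Pi\succeq(\Pi\Theta\Pi)^2+\sum_i\Pi\,\Phi_i(I-P_i)\Phi_i\,\Pi .
\]
The operator $\Phi_i$ has rank one, so \eqref{eq:norms} gives
\[
\Phi_i(I-P_i)\Phi_i=\big(\tr\Phi_i-\tr(P_i\Phi_i)\big)\Phi_i\succeq0.48\,\Phi_i .
\]
Take the trace against $\om$ and sum over transcripts. Applying Cauchy--Schwarz to the first term, we obtain
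\begin{equation}\label{eq:second-low}
\tr(\om\Theta^2)\ge\frac{a^2}{1.02}+0.48a .
\end{equation}
Together, \eqref{eq:second-up} and \eqref{eq:second-low} give $a^2\le0.64a+0.011$, and so $a\le0.7$. We conclude that $m>10^{-4}s^2/\delta=\Omega(d^2/\eps)$.
\end{proof}

\section{Sequential Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:seq}]
Again take $s=d-1$. Put $\ell=q/(0.99s)$ and $A=2\ln(d/\eps)$. If $2A\ell>1$, the claimed bound is $O(d^2/\eps)$ and follows from Theorem~\ref{thm:int}. So assume that $2A\ell\le1$.

Fix $\Delta$. Let $\zeta=\om/\tr\om$ and $\pi=(I_S/s)\otimes\nu$. By \eqref{eq:dom}, $\zeta\preceq\frac{s^2}{0.98\delta}\pi$, so $D(\zeta\|\pi)\le A$.

Let $h_i$ be the transcript just before node $i$ acts, and let $B_i$ consist of that node's outcome and $R_i$. Consider the increasing chain of subsystems
\[
\mathcal F_1\subseteq\mathcal G_1\subseteq\mathcal F_2\subseteq\dots\subseteq\mathcal G_m,\qquad \mathcal F_i=(O,h_i,R_{<i}),\quad\mathcal G_i=(\mathcal F_i,B_i).
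\]
By data processing, the increments $D_i=D(\zeta_{\mathcal G_i}\|\pi_{\mathcal G_i})-D(\zeta_{\mathcal F_i}\|\pi_{\mathcal F_i})$ sum to at most $A$.

Under $\pi$ and given $h_i=h$, the system $B_i$ is independent of $(O,R_{<i})$. Its state $\tau^h$ is given by \eqref{eq:tau}, for the instrument used after history $h$. Let $\zeta^h$ denote $\zeta$ conditioned on $h_i=h$. The chain rule, followed by data processing, gives
\begin{equation}\label{eq:chain}
D_i=\E_{h\sim\zeta}\,D\big(\zeta^h_{OR_{<i}B_i}\,\big\|\,\zeta^h_{OR_{<i}}\otimes\tau^h\big)\ge\E_{h\sim\zeta}\,D\big(\zeta^h_{OB_i}\,\big\|\,\zeta^h_O\otimes\tau^h\big).
\end{equation}

Fix $i$ and $h$. Let $P_c$ project onto the support of the $c$-th block of $\tau^h$, and let $X=\sum_c|c\rangle\langle c|\otimes P_c\Phi_iP_c$. By \eqref{eq:norms}, $0\preceq X\preceq\ell I$. Both states on the right of \eqref{eq:chain} are supported on $\sum_c|c\rangle\langle c|\otimes P_c$, so $X$ and $\Phi_i$ have equal expectations in each of them. In $\zeta_O^h\otimes\tau^h$ this expectation is $\kappa$, by \eqref{eq:mean}.

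Set $\theta=2A$. As $\theta\ell\le1$, we have $e^{\theta X}\preceq I+(\theta+\theta^2\ell)X$. Measure $X$ and apply the Donsker--Varadhan inequality to the outcome. This gives
\[
\theta\tr(\zeta^h\Phi_i)-D\big(\zeta^h_{OB_i}\|\zeta^h_O\otimes\tau^h\big)\le\ln\tr[(\zeta_O^h\otimes\tau^h)e^{\theta X}]\le(\theta+\theta^2\ell)\kappa .
\]
Averaging over $h$ and summing over $i$ yields
\[
\tr[\zeta(\Theta-m\kappa)]\le\frac A\theta+\theta\ell m\kappa\le\frac12+\frac{2A\ell m\delta}{s^2}.
\]
This holds for every $\Delta$. By Lemma~\ref{lem:key} and \eqref{eq:dom}, the right side is at least $0.98/1.02$. Hence $m=\Omega(s^2/(A\ell\delta))$, which is the claimed bound.
\end{proof}

\section{Simultaneous Lower Bound}
We now take $S$ to be a Haar-random subspace of dimension $s=d/4$. The additional factor $1/\eps$ comes from the fact that a fixed subspace of dimension at most $d/2$ almost never comes close to $S$. Let $t_0=34^{-4}$.

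\begin{lemma}\label{lem:angle}
For a fixed isometry $W\colon\C^q\to\C^d$ with $q\le d/2$, we have $W^\dagger(I-I_S)W\succeq t_0I$ except with probability at most $2^{-d}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
We may assume that $m\le d^3/\eps^2$. Fix the public coins. For each Kraus operator $A_c$ of node $i$, choose an isometry $W_c\colon\C^q\to\C^d$ whose range contains that of $A_c^\dagger$. These choices do not depend on $S$. Call $c$ \emph{good} if $W_c$ satisfies the conclusion of Lemma~\ref{lem:angle}, and \emph{bad} otherwise.

Since $\|\rho_\Delta\|\le2/d$, outcome $c$ has probability at most $\frac2d\tr(A_c^\dagger A_c)$ for every $S$ and $\Delta$. These bounds sum to $2$. So, on average over $S$ and $\Delta\sim\mu_S$, node $i$ has a bad outcome with probability at most $2^{1-d}$. By \eqref{eq:norms} and admissibility, the total average contribution of bad outcomes to $\sum_i\tr(\om\Phi_i)$ is at most
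\begin{equation}\label{eq:bad}
\frac{m\,2^{1-d}}{0.99\,\delta}\le0.01 .
\end{equation}

Now fix $S$ and $\Delta$. The state $\rho=\rho_\Delta$ is invertible. By \eqref{eq:tau}, given outcome $c$ the reference $R_i$ is supported on the projector $P_c$ defined by
\[
P_c^\top=\sqrt\rho\,W_c(W_c^\dagger\rho W_c)^{-1}W_c^\dagger\sqrt\rho .
\]
We have $P_c\Phi_iP_c=\kk{N_c}\bb{N_c}$, where $N_c=HP_c^\top/\sqrt s$ has rank at most $q$ and
\[
N_cN_c^\dagger=\kappa\,I_SW_c(W_c^\dagger\rho W_c)^{-1}W_c^\dagger I_S .
\]
If $c$ is good, then $W_c^\dagger\rho W_c\succeq\frac{t_0}{Z(d-s)}I$, and therefore
\[
\|N_c\|^2\le\frac{\kappa Z(d-s)}{t_0}=\frac{12\delta}{t_0d}=:b .
\]

Let $X_i=\sum_{c\text{ good}}|c\rangle\langle c|\otimes P_c\Phi_iP_c$. Its partial expectation $M_i$ in the state \eqref{eq:tau} is at most $\kappa I_S$, because it is obtained from \eqref{eq:mean} by omitting positive terms. Let $p=\lceil\log(d/\eps)\rceil$, which is at most $d/2$. Applying Lemma~\ref{lem:overlap} for each value of the outcomes shows that Lemma~\ref{lem:moment} holds with $L=b(q+p)$. For $\eps_0$ small enough, $L\le12\delta/t_0\le0.1$.

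Given the coins, $\nu$ is the product of the states \eqref{eq:tau}. Let $T=\sum_i(X_i-M_i)$, controlled on the coins, and let $\Lambda=L+2\sqrt{m\delta L/s^2}$. Lemma~\ref{lem:moment} and \eqref{eq:dom} give
\[
\tr(\om T^{2p})\le\frac{s^2}\delta\Lambda^{2p}\le(2\Lambda)^{2p}.
\]
By H\"older's inequality, $\tr(\om T)\le2.04\Lambda$. Also $\sum_iX_i-m\kappa\preceq T$, and $\tr(\om X_i)$ is exactly the contribution of good outcomes to $\tr(\om\Phi_i)$. Averaging Lemma~\ref{lem:key} over $S$ and using \eqref{eq:bad}, we find
\[
0.98\le0.01+2.04\big(0.1+2\sqrt{m\delta L/s^2}\big).
\]
Thus $m=\Omega(s^2/(\delta L))=\Omega\big(d^3/((q+p)\eps^2)\big)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
Let $r=3d/4$. For a fixed unit vector $x$, the variable $\|(I-I_S)x\|^2$ has the $\mathrm{Beta}(r,d-r)$ law. This is the law of the $r$-th smallest of $d-1$ uniform points in $[0,1]$, so the variable is at most $y$ with probability at most $2^dy^r$. Take a $\sqrt{t_0}$-net of the unit sphere in the range of $W$, of size at most $(9/t_0)^{d/2}$. If the conclusion fails, some net point has $\|(I-I_S)x\|^2\le4t_0$. This has probability at most $(9/t_0)^{d/2}\,2^d(4t_0)^{3d/4}\le(17t_0^{1/4})^d=2^{-d}$.
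\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dep}]
We use the two-outcome case of Chen's Haar instrument~\cite{Che26}. Each node measures $\{P,I-P\}$, for its own public Haar-random projector $P$ of rank $d/2$. It sends the outcome and the remaining $n-1$ qubits, and the referee embeds them back into $\C^d$. The averaged map is unitarily covariant, so it equals $\rho\mapsto\lambda\rho+(1-\lambda)I/d$. Its trace as a linear map on matrices is $d^2/2=1+\lambda(d^2-1)$, so $\lambda\ge1/3$. The referee can add noise to reach $\lambda=1/3$ and then apply the given channel. This is a simultaneous $\eps$-simulation with $q=d/2$, and Theorem~\ref{thm:sim} applies.
\end{proof}

\section{Upper Bounds}
Let $K=d/q$. Both protocols use the following subroutine. In it, a node first applies a filter $M$ with $\|M\|\le1$ and reports whether the filter succeeded.

\begin{lemma}\label{lem:est}
Let $\alpha=M\rho M^\dagger$ and $t\ge1$. Consider $K+1$ groups of nodes whose sizes are independent $\mathrm{Poisson}(t)$ variables. From simultaneous messages of $n_q$ qubits and $n-n_q+1$ bits, the referee can compute a Hermitian $\hat\alpha$ with the following properties.
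\begin{enumerate}
\item $\E\hat\alpha=\alpha$ and $\E\|\hat\alpha-\alpha\|_2^2\le4d\tr(\alpha)/t+d^3/t^2$.
\item If $\alpha\preceq2gI$ and $tg\ge C_1d$, where $C_1$ is a large absolute constant, then $\|\hat\alpha-\alpha\|\le g/10$ except with probability at most $2^{-4d}$.
\end{enumerate}
\end{lemma}

To use a fixed number of nodes, we put $\lceil3t\rceil$ nodes in each group and let the referee keep a Poisson number of their messages. The probability of an \emph{overflow}, meaning that some group is too small, is at most $(K+1)e^{-t}$. We derive Theorem~\ref{thm:ub} first and prove the lemma afterwards.

\subsection{A Simultaneous Algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:ub}, part 1]
Use Lemma~\ref{lem:est} with $M=I$ and $t=20d^2/\eps^2$. Let $\hat\rho$ be the state closest to $\hat\alpha$ in Hilbert--Schmidt norm. Projection onto a convex set is a contraction, so $\E\|\hat\rho-\rho\|_1\le\sqrt{d\cdot5d/t}=\eps/2$. Using an arbitrary state after an overflow adds at most $2(K+1)e^{-t}\le\eps/2$. The referee prepares $\hat\rho$. The number of nodes is $O(Kt)=O(d^3/(q\eps^2))$.
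\end{proof}

\subsection{A Sequential Algorithm}
\begin{algorithm}[H]
\caption{Sequential simulation}\label{alg:seq}
\begin{algorithmic}[1]
\State Let $g_j=4\cdot2^{-j}$, and let $J$ be the least index with $g_Jd\le\eps/4$. Set $\hat\rho_0=0$ and $\sigma_0=g_0I$.
\For{$j=1,\dots,J$}
\State Broadcast the filter $M_j=\sqrt{g_j}\,\sigma_{j-1}^{-1/2}$.
\State Obtain $\hat\alpha_j$ from fresh nodes, using Lemma~\ref{lem:est} with $M=M_j$ and $t=C_1d/g_j$.
\State Set $\hat\rho_j=M_j^{-1}\hat\alpha_jM_j^{-1}$ and $\sigma_j=\hat\rho_j+g_jI$.
\EndFor
\State Prepare and output $\sigma^*=\sigma_J+(1-\tr\sigma_J)\,\sigma_{J-1}/\tr\sigma_{J-1}$.
\Statex Output $I/d$ instead if an overflow occurs, if some $\sigma_{j-1}\not\succeq g_jI$, or if $\sigma^*\not\succeq0$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:ub}, part 2]
Algorithm~\ref{alg:seq} has $J=O(\log(d/\eps))=O(d)$ rounds and uses $O(K\sum_jd/g_j)=O(d^3/(q\eps))$ nodes. We maintain the invariant
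\begin{equation}\label{eq:inv}
\tfrac34(\rho+g_jI)\preceq\sigma_j\preceq\tfrac54(\rho+g_jI),
\end{equation}
which holds for $j=0$. Suppose that it holds for $j-1$. Then $\sigma_{j-1}\succeq g_jI$, so $M_j$ is a valid filter, and $M_j\rho M_j\preceq2g_jI$. By Lemma~\ref{lem:est}, except with probability $2\cdot2^{-4d}$ there is no overflow and
\begin{equation}\label{eq:step}
\pm(\hat\rho_j-\rho)\preceq\tfrac1{10}\sigma_{j-1}\preceq\tfrac14(\rho+g_jI).
\end{equation}
In that case we say that round $j$ succeeds, and \eqref{eq:inv} holds for $j$.

Condition on a history in which the first $J-1$ rounds succeed. Write $g=g_J$ and $\sigma=\sigma_{J-1}$, so that $3/4\le\tr\sigma\le2$. If the last round also succeeds, then \eqref{eq:inv} and \eqref{eq:step} give
\[
\sigma_J\succeq\tfrac3{10}\sigma,\qquad\frac{|1-\tr\sigma_J|}{\tr\sigma}\le\frac1{10}+\frac43gd\le\frac3{10}.
\]
Thus $\sigma^*\succeq0$. It has trace $1$, so it is a state, and it is the output.

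Now define $\sigma^*$ for every result of the last round, using untruncated Poisson sizes. It is an affine function of the unbiased estimator $\hat\rho_J$. Hence
\[
\E\sigma^*=\rho+gI-gd\,\sigma/\tr\sigma,\qquad\|\E\sigma^*-\rho\|_1\le2gd\le\eps/2 .
\]
Moreover, $\|\hat\rho_J-\rho\|_1\le\tr(\sigma)\,\|\hat\alpha_J-M_J\rho M_J\|/g$. The first part of Lemma~\ref{lem:est}, with $\tr\alpha\le2gd$, then gives $\E\|\sigma^*\|_1^2=O(d)$. By Cauchy--Schwarz, failure of the last round changes the expected output by $O(\sqrt d\,2^{-2d})$ in trace norm. Failure of an earlier round adds $O(d\,2^{-4d})$. For admissible $(d,\eps)$, these two terms total at most $\eps/2$.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:est}}
We use the \emph{random purification channel}~\cite{TWZ25,PSTW25}. For every $k$ and $q$, this is a channel that maps $\xi^{\otimes k}$ to $\E_U\big(\kk{\sqrt\xi U}\bb{\sqrt\xi U}\big)^{\otimes k}$ for all states $\xi$ on $\C^q$, where $U$ is a Haar-random unitary. Below, $G$ is a $q\times q$ matrix of independent standard complex Gaussians, and $\gamma$ is its law.

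\begin{lemma}\label{lem:wishart}
Given a $\mathrm{Poisson}(\lambda)$ number of copies of a state $\xi$ on $\C^q$, one can sample a matrix with the law of $(\sqrt{\lambda\xi}+G)(\sqrt{\lambda\xi}+G)^\dagger$, without knowing $\lambda$ or $\xi$.
\end{lemma}
\begin{proof}
Given $k$ copies, apply the random purification channel. Then measure with the operators $\frac1{k!}(\kk B\bb B)^{\otimes k}\,\gamma(dB)$, which integrate to the projector onto the symmetric subspace. Put $z=\tr(B^\dagger\sqrt\xi U)$. The outcome $B$ has density
\[
\E_U\sum_{k\ge0}e^{-\lambda}\frac{\lambda^k|z|^{2k}}{(k!)^2}=\E_{U,\vartheta}\exp\big(2\sqrt\lambda\operatorname{Re}(e^{\mathrm i\vartheta}z)-\lambda\big)
\]
with respect to $\gamma$, where $\vartheta$ is a uniform phase. This is the density of $\sqrt{\lambda\xi}\,e^{\mathrm i\vartheta}U+G$. By unitary invariance of $\gamma$, the matrix $BB^\dagger$ has the required law.
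\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Write $\C^d=\C^K\otimes\C^q$. Since $K$ is a power of two, $\C^K$ has $K+1$ mutually unbiased bases $\{e_{bc}\}_{c\in[K]}$, indexed by $b$~\cite{WF89}. Their projectors $\Pi_{bc}=|e_{bc}\rangle\langle e_{bc}|$ satisfy
\begin{equation}\label{eq:mub}
\sum_{b,c}\tr(\Pi_{bc}X)\,\Pi_{bc}=X+\tr(X)I .
\end{equation}
A node in group $b$ whose filter succeeds measures $\C^K$ in basis $b$. It sends the outcome $c$ and the register $\C^q$. Let $\alpha_{bc}=(\langle e_{bc}|\otimes I)\alpha(|e_{bc}\rangle\otimes I)$. The referee receives independent $\mathrm{Poisson}(t\tr\alpha_{bc})$ numbers of copies of the states $\alpha_{bc}/\tr\alpha_{bc}$. By Lemma~\ref{lem:wishart}, it can sample independent matrices $Y_{bc}$ distributed as $(\sqrt{t\alpha_{bc}}+G)(\sqrt{t\alpha_{bc}}+G)^\dagger$. It outputs
\[
\hat\alpha=\frac1t\sum_{b,c}\Big(\Pi_{bc}-\frac I{K+1}\Big)\otimes(Y_{bc}-qI).
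\]

\paragraph{Mean and variance.} The matrices $N_{bc}=Y_{bc}-qI-t\alpha_{bc}$ are independent and centered. By \eqref{eq:mub}, $\sum_{b,c}\Pi_{bc}\otimes\alpha_{bc}=\alpha+I\otimes\tr_1\alpha$. Also $\sum_{b,c}\alpha_{bc}=(K+1)\tr_1\alpha$. Hence $\E\hat\alpha=\alpha$. Computing Gaussian moments gives $\E\|N_{bc}\|_2^2=2qt\tr\alpha_{bc}+q^3$. Since $\|\Pi_{bc}-I/(K+1)\|_2\le1$,
\[
\E\|\hat\alpha-\alpha\|_2^2\le\frac{(K+1)(2qt\tr\alpha+Kq^3)}{t^2}\le\frac{4d\tr\alpha}t+\frac{d^3}{t^2}.
\]

\paragraph{Operator norm.} Let $N=\sum_{b,c}\Pi_{bc}\otimes N_{bc}$. Then $t(\hat\alpha-\alpha)=N-I\otimes\tr_1N/(K+1)$, so $t\|\hat\alpha-\alpha\|\le2\|N\|$. Fix a unit vector $x\in\C^d$, and let $w_{bc}=\langle x|\Pi_{bc}\otimes I|x\rangle\in[0,1]$. Applying \eqref{eq:mub} to the reduced state of $x$ gives $\sum_{b,c}w_{bc}^2\le2$.

We can write $\langle x|N|x\rangle=\sum_{b,c}w_{bc}y_{bc}$, where the $y_{bc}$ are independent. Each has the law of $\|u+h\|^2-\|u\|^2-q$, with $h$ a standard complex Gaussian vector in $\C^q$ and $u$ a fixed vector satisfying $\|u\|^2\le t\|\alpha\|\le2tg$. For $|\theta|\le1/2$,
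\[
\ln\E e^{\theta y_{bc}}=\frac{\theta^2\|u\|^2}{1-\theta}-q\big(\theta+\ln(1-\theta)\big)\le(2\|u\|^2+q)\theta^2\le5tg\,\theta^2 .
\]
Chernoff's bound with $\theta=\pm1/800$ gives $\Pr[|\langle x|N|x\rangle|>tg/40]\le2e^{-tg/64000}$. A union bound over a $1/4$-net shows that $\|N\|\le tg/20$ except with probability $2\cdot81^de^{-tg/64000}$. For $C_1$ large enough, this is at most $2^{-4d}$.
\end{proof}

\section{Conclusion}
Removing one qubit from each message changes the cost of certification by a constant factor, but it raises the cost of delivering one copy of a mixed state from one node to order $4^n$. Efficient protocols for distributed quantum inference therefore cannot, in general, begin by reconstructing samples. We end with three questions.

\paragraph{Short Messages with Full Interaction.} Theorem~\ref{thm:int} is tight when $n_q=n-O(1)$. For shorter messages, our bounds place the interactive complexity only between $d^2/\eps$ and $d^3/(q\eps)$. The proof of Theorem~\ref{thm:seq} uses the fact that each node acts once, and we do not know how to remove this assumption.

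\paragraph{Logarithmic Factors.} The sequential bounds differ by a factor of at most $O(\log(d/\eps))$. So do the simultaneous bounds when $q<\log(d/\eps)$. Our arguments bound the divergence separately for each $\Delta$, and closing these gaps may require making further use of the average over $\Delta$.

\paragraph{States of Low Rank.} With $n_q=n-1$ and small constant error, pure states take $O(1)$ nodes and general states take $\Theta(d^2)$. Is the complexity $\Theta(r^2)$ for states of rank at most $r$?

\begin{thebibliography}{CDSW26}
\small
\bibitem[ACT20]{ACT20} J.~Acharya, C.~L.~Canonne and H.~Tyagi. Inference under information constraints II: Communication constraints and shared randomness. \emph{IEEE Trans. Inf. Theory} 66(12), 2020.
\bibitem[BKN+26]{BKN26} A.~S.~Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti and R.~Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.
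\bibitem[CDSW26]{CDSW26} K.~Chen, M.~Doosti, R.~Sweke and C.~Wadhwa. Distributed quantum property testing with quantum carrier pigeons. arXiv:2609.08864, 2026.
\bibitem[CFL+25]{CFL25} A.~M.~Childs, H.~Fu, D.~Leung, Z.~Li, M.~Ozols and V.~Vyas. Streaming quantum state purification. \emph{Quantum} 9, 2025.
\bibitem[Che26]{Che26} K.~Chen. Distributed property testing with (quantum) carrier pigeons: Tight bounds on state certification. arXiv:2606.31753, 2026.
\bibitem[CHL+23]{CHL23} S.~Chen, B.~Huang, J.~Li, A.~Liu and M.~Sellke. When does adaptivity help for quantum state learning? In \emph{FOCS}, 2023.
\bibitem[CWZ23]{CWZ23} T.~T.~Cai, Y.~Wang and L.~Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
\bibitem[DSW26]{DSW26} M.~Doosti, R.~Sweke and C.~Wadhwa. Distributed quantum property testing with communication constraints. arXiv:2604.05962, 2026.
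\bibitem[HHJ+17]{HHJ17} J.~Haah, A.~W.~Harrow, Z.~Ji, X.~Wu and N.~Yu. Sample-optimal tomography of quantum states. \emph{IEEE Trans. Inf. Theory} 63(9), 2017.
\bibitem[HMS15]{HMS15} A.~W.~Harrow, A.~Montanaro and A.~J.~Short. Limitations on quantum dimensionality reduction. \emph{Int. J. Quantum Inf.} 13(4), 2015.
\bibitem[IH08]{IH08} S.~Ishizaka and T.~Hiroshima. Asymptotic teleportation scheme as a universal programmable quantum processor. \emph{Phys. Rev. Lett.} 101, 240501, 2008.
\bibitem[KLSU19]{KLSU19} G.~Kamath, J.~Li, V.~Singhal and J.~Ullman. Privately learning high-dimensional distributions. In \emph{COLT}, 2019.
\bibitem[OW16]{OW16} R.~O'Donnell and J.~Wright. Efficient quantum tomography. In \emph{STOC}, 2016.
\bibitem[PSTW25]{PSTW25} A.~Pelecanos, J.~Spilecki, E.~Tang and J.~Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806, 2025.
\bibitem[TWZ25]{TWZ25} E.~Tang, J.~Wright and M.~Zhandry. Conjugate queries can help. arXiv:2510.07622, 2025.
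\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Voi98]{Voi98} D.~Voiculescu. A strengthened asymptotic freeness result for random matrices with applications to free entropy. \emph{Int. Math. Res. Not.}, 1998.
\bibitem[WF89]{WF89} W.~K.~Wootters and B.~D.~Fields. Optimal state-determination by mutually unbiased measurements. \emph{Ann. Physics} 191(2), 1989.
\end{thebibliography}
\end{document}
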